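\documentclass[11pt]{article}
\usepackage[a4paper,margin=26mm]{geometry}
\usepackage{mathtools,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\Per}{Per}

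\title{Selected Noise and the Limits of Localization for the Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for refitting the Lasso depend on the largest noise correlation among the selected variables. This quantity can be bounded by localization, that is, by the Gaussian maximum over a deterministic set that is likely to contain the selected set. We ask whether the best choice of that set gives the right answer. We prove three converses, valid for every signal and penalty. They bound the loss from localization by the square root of the expected model size, by an irrepresentability constant, and by the square root of the largest variance inflation factor. The last is a Sudakov minoration for the set selected by the Lasso, and it leads to an asymptotically exact formula on nearly orthogonal designs. Each bound is attained in order. Without such restrictions localization can fail completely: the selected noise can be of order \(\sigma/\sqrt n\) while the best localized bound is of order \(\sigma\sqrt{(\log p)/n}\).
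\end{abstract}

\section{Introduction}

The analysis of the Lasso \citep{tibs96} rests on a comparison between its penalty and the correlations of the noise with the design columns. Taking the maximum over all \(p\) columns produces the universal scale \(\sigma\sqrt{(\log p)/n}\). Smaller scales are available when the columns are strongly correlated \citep{hebiri,geer}. For procedures that refit the selected variables there is a further saving, since only the selected columns enter the comparison.

\citet{liua} makes this precise for the Lasso--Ridge refinement. Let \(E\) be the equicorrelation set and put \(Z(T)=\|X_T^\top\eps/n\|_\infty\). With ridge penalty \(c|E|\), the proof of Liu's expectation bound shows that the reduction in prediction risk satisfies
\begin{equation}\label{eq:liu}
\mathrm{DMSE}\geq\frac{2\lambda_{\mathrm L}}c\left\{\frac{c(2c+1)}{2(c+1)^2}\lambda_{\mathrm L}\Pb(E\neq\emptyset)-\zeta\right\},
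\qquad \zeta:=\Ex Z(E).
\end{equation}
The selected noise level \(\zeta\) is hard to evaluate because \(E\) is a discontinuous function of the noise. Liu therefore replaces it by
\begin{equation}\label{eq:loc}
\min_{T_0\subseteq[p]}\Bigl\{\nu(T_0)+\bigl(\Ex Z([p])^2\bigr)^{1/2}\sqrt{\Pb(E\not\subseteq T_0)}\Bigr\},
\qquad \nu(T):=\Ex Z(T).
\end{equation}
We ask whether localization of this kind can be reversed. If every deterministic set that is likely to contain \(E\) has a large Gaussian maximum, must the Lasso select a variable that carries comparable noise?

We are not aware of an earlier converse for the Lasso with a correlated design. The later work of \citet{liub} localizes around a reference support and again bounds the noise from above. Sudakov's inequality and the majorizing measure theorem concern nonrandom index sets. The closest lower bounds that we know are those of \citet{russo}, who compare selection bias with entropy for selection by ranking or thresholding of independent statistics. The Lasso selects on partial correlations, which depend on the other selected variables, whereas \(Z(E)\) measures marginal correlations.

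To state the answer, let \(\cV\) be the smallest localized maximum \(\nu(T_0)\), averaged over the permitted probability that containment fails. It never exceeds \eqref{eq:loc}. In units of \(\sigma/\sqrt n\), and up to universal additive and multiplicative constants, we prove
\[
\zeta\ \lesssim\ \cV\ \lesssim\ \min\Bigl\{\zeta+\sqrt{\Ex|E|},\ \ \Lambda\zeta,\ \ \zeta/\gamma\Bigr\}.
\]
Here \(\Lambda\) bounds the \(\ell_1\) norm of the regression of a column on selected columns, and \(\gamma^{-2}\) is the largest variance inflation factor among selected columns. The constant \(\Lambda\) equals one for Toeplitz autoregressive, change point and block equicorrelated designs, however strong the correlations. The constant \(\gamma\) is bounded below under sparse eigenvalue conditions. Localization thus has the correct order in both settings, for every signal, and it is asymptotically exact when \(\gamma\to1\).

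A single construction shows that none of the three bounds can be improved in order, and that the factor \(1/\gamma\) is exact for very sparse models. It also gives a problem in which \(\zeta\) is bounded while \(\cV\asymp\sqrt{\log p}\). There the Lasso--Ridge refinement improves prediction at a penalty of order \(\sigma/\sqrt n\), but no choice of \(T_0\) detects the improvement.

\section{Preliminaries and Background}

\subsection{Notation and Model Assumptions}

\begin{assumption}[Model]
We observe \(y=\mu+\eps\) with \(\eps\sim N(0,\sigma^2I_n)\). The mean \(\mu\in\R^n\) is arbitrary, and in particular may equal \(X\beta_0\). The design is fixed, with columns in general position and \(\|X_j\|_2^2=n\). The penalty \(\lambda_{\mathrm L}>0\) is deterministic.
\end{assumption}

We divide \(y\) by \(\sigma\) and put \(x_j=X_j/\sqrt n\) and \(\ell=\sqrt n\lambda_{\mathrm L}/\sigma\). From now on \(\eps\sim N(0,I_n)\), the Lasso minimizes \(\frac12\|y-\sum_jb_jx_j\|_2^2+\ell\|b\|_1\), and
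\[
Z(T)=\max_{j\in T}|\ip{x_j}\eps|,\qquad Z(\emptyset)=0.
\]
All noise levels are therefore measured in units of \(\sigma/\sqrt n\). The random variable \(\nu(E)\) is the set function \(\nu\) evaluated at \(E\), so it refers to fresh noise.

Let \(\mathcal A=\{\pm x_1,\dots,\pm x_p\}\) be the set of signed columns. For \(A\subseteq\mathcal A\), the orthogonal projection onto \(\spn A\) is \(P_A\). We write \(L(x)=\sqrt{2\log(x\vee1)}\), so that \(L(xx')\leq L(x)+L(x')\) and \(\nu(T)\leq L(2|T|)\). We write \(\Ex[Y;B]\) for \(\Ex[Y\mathbf 1_B]\), and \(C\) for universal constants.

We use the Gaussian Poincar\'e and concentration inequalities and the Sudakov and Sudakov--Fernique inequalities in their usual forms \citep{blm}. Two consequences recur. First, if \(F_1,\dots,F_p\) are centered \(1\)-Lipschitz functions of \(\eps\), integration of the union bound gives
\begin{equation}\label{eq:second}
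\Ex\max_jF_j^2\leq2\log(2ep).
\end{equation}
Second, if \(T\) is the index set of a nonempty \(A\subseteq\mathcal A\), then
\begin{equation}\label{eq:sign}
\nu(T)\leq\Ex\max_{a\in A}\ip a\eps+1.
\end{equation}
Indeed, \(Z(T)\) is the larger of the maxima over \(A\) and \(-A\), which have equal means and variances at most one.

\subsection{The Lasso: Selection Cells and Basic Properties}

Let \(\hat\mu\) be the Lasso fit, let \(r=y-\hat\mu\), and define the signed equicorrelation set
\[
\cS=\{a\in\mathcal A:\ip ar=\ell\}.
\]
Its index set is \(E\). We recall the following facts \citep{tt12,tibs13,lee}. The residual \(r\) is the projection of \(y\) onto \(\{u:\ip au\leq\ell\text{ for all }a\in\mathcal A\}\). The fit is \(1\)-Lipschitz, with Jacobian \(P_{\cS}\) almost everywhere. The set \(\cS\) is linearly independent, and \(\hat\mu=\sum_ab_aa\). The coefficients \(b_a\geq0\) are continuous in \(y\), vanish outside \(\cS\), and are almost surely positive on \(\cS\).

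For a possible value \(A\) of \(\cS\), let \(r_A\in\spn A\) satisfy \(\ip a{r_A}=\ell\) for \(a\in A\). By the KKT conditions, the cell \(C_A=\{\eps:\cS=A\}\) is given by
\begin{equation}\label{eq:cell}
P_Ay-r_A\in\cone A,\qquad \ip{a'}{r_A+P_A^\perp y}<\ell\quad(a'\notin A).
\end{equation}
Thus \(C_A\) is the product of a translated simplicial cone in \(\spn A\) and an open polyhedron in the orthogonal complement.

\subsection{Localization Levels and Related Definitions}

\begin{definition}[Localization levels]
For \(0<\eta<1\), let \(\nu_\eta\) and \(N_\eta\) be the smallest values of \(\nu(T)\) and \(|T|\), respectively, over deterministic sets with \(\Pb(E\not\subseteq T)\leq\eta\). Define
\[
\cV=\int_0^1\nu_\eta\,d\eta,\qquad \cN=\int_0^1L(N_\eta)\,d\eta.
\]
\end{definition}

The minimizing sets may depend on \(\mu\), as \(T_0\) may in \eqref{eq:loc}. We have \(\nu_\eta\leq\cV/\eta\) and \(\cV\leq\cN+L(2)\). Moreover, \(\cV\leq\nu(T_0)+\nu([p])\Pb(E\not\subseteq T_0)\) for every \(T_0\), so \(\cV\) is at most \eqref{eq:loc}. It still controls the selected noise.

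\begin{proposition}[Localization bound]\label{prop:upper}
We have \(\zeta\leq\cV+C\sqrt{\log(2+\cV)}\).
\end{proposition}

The design constants are needed only on a convex event of high probability.

\begin{definition}[Design constants]\label{def:const}
Fix an open convex set \(\Omega\subseteq\R^n\) with \(\delta:=\Pb(\eps\notin\Omega)\leq1/\log(2ep)\). Let \(\mathcal U\) consist of the sets \(U\subseteq\mathcal A\) without antipodal pairs such that
\[
\cS(\eps)\cap\cS(\eps')\subseteq U\subseteq\cS(\eps)\cup\cS(\eps')
\quad\text{for some }\eps,\eps'\in\Omega.
\]
\begin{itemize}
\item \(\Lambda\geq1\) is the smallest number such that every \(P_Ux_j\), with \(U\in\mathcal U\) and \(j\in[p]\), is a linear combination of \(U\) with coefficients of \(\ell_1\) norm at most \(\Lambda\).
\item \(\gamma\leq1\) is the largest number such that \(\dist(a,\spn(U\setminus\{a\}))\geq\gamma\) whenever \(a\in U\in\mathcal U\).
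\end{itemize}
\end{definition}

The choice \(\Omega=\R^n\) is always allowed. If \(|E|\leq k\) on \(\Omega\), only sets of at most \(2k\) columns occur in \(\mathcal U\). The usual sparsity bounds for \(p>n\) hold on the convex event \(\{Z([p])<\ell/2\}\) \citep{belloni}. The \(\ell_1\) norm defining \(\Lambda\) is the one in the exact recovery condition of \citet{tropp}, a uniform version of the irrepresentable condition \citep{zhao}. Here it need not be smaller than one.

\section{Main Results}

\subsection{Selection increases the noise}

\begin{theorem}[Conditional domination]\label{thm:dom}
Suppose that \(\Pb(\cS=A)>0\), and let \(f:\R^A\to\R\) be Lipschitz and nondecreasing in each coordinate. Then
\[
\Ex\bigl[f\bigl((\ip a\eps)_{a\in A}\bigr)\bigm|\cS=A\bigr]\geq\Ex f\bigl((\ip a\eps)_{a\in A}\bigr).
\]
Consequently, \(\Ex\nu(E)\leq\min\{2\zeta,\zeta+1\}\).
\end{theorem}

\begin{proof}
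Put \(u(\eps)=f((\ip a\eps)_{a\in A})\). Then \(\nabla u\in\cone A\) almost everywhere. By \eqref{eq:cell}, \(C_A+\cone A\subseteq C_A\). Hence \(v_\tau(\eps)=(1-\dist(\eps,C_A)/\tau)_+\) is nondecreasing in every direction of \(\cone A\). With \(\eps'\) an independent copy of \(\eps\), the Gaussian covariance identity \citep{houdre} gives
\[
\operatorname{Cov}(u,v_\tau)=\int_0^1\Ex\bigl\langle\nabla u(\eps),\nabla v_\tau\bigl(t\eps+\sqrt{1-t^2}\,\eps'\bigr)\bigr\rangle\,dt\geq0.
\]
As \(\tau\downarrow0\), \(v_\tau\to\mathbf 1_{C_A}\) almost everywhere, which proves the first claim. For the second, take \(f(g)=\max_a(g_a)_+\) and use the symmetry of the noise, or take \(f(g)=\max_ag_a\) and use \eqref{eq:sign}. Then average over \(A\).
\end{proof}

\begin{remark}[Correlations of either sign]
The argument is in the spirit of the association theorem of \citet{pitt}, but the correlations between columns may have either sign. The gradient of \(u\) lies in \(\cone A\), and the KKT conditions place the gradient of \(v_\tau\) in the dual cone.
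\end{remark}

\subsection{Localization for arbitrary and strongly correlated designs}

Theorem~\ref{thm:dom} compares \(\zeta\) with the complexity of one realization of \(E\). A localizing set must contain most realizations at once. The next result uses the level sets
\begin{equation}\label{eq:level}
T_t=\{j:|\ip{x_j}{\Ex r}|\geq\ell-t\}
\end{equation}
of the mean residual correlation. Its proof, and those of Proposition~\ref{prop:upper} and Theorems~\ref{thm:sud} and~\ref{thm:lead}, are in Appendix~\ref{appA}.

\begin{theorem}[Converse to localization]\label{thm:conv}
For every design, mean and penalty,
\[
\cV\leq\zeta+2\sqrt{\Ex|E|}+1
\qquad\text{and}\qquad
\cV\leq13\Lambda\zeta+9.
\]
\end{theorem}

\begin{corollary}[Diagonally dominant precision]\label{cor:dd}
Suppose that \(\Sigma=X^\top X/n\) is invertible and \(\Sigma^{-1}\) is weakly diagonally dominant. Then \(1+\zeta\asymp1+\cV\), with universal constants, for every mean and penalty.
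\end{corollary}

\begin{proof}
For an index set \(T\not\ni j\), the inverse \(\Theta\) of the Gram matrix of \(T\cup\{j\}\) is a Schur complement of \(\Sigma^{-1}\), so it is diagonally dominant. The regression of \(x_j\) on \(T\) has coefficients \(-\Theta_{ji}/\Theta_{jj}\), whose \(\ell_1\) norm is at most one. Thus \(\Lambda=1\) with \(\Omega=\R^n\). Apply Theorem~\ref{thm:conv} and Proposition~\ref{prop:upper}.
\end{proof}

\begin{remark}[Redundant designs]
The corollary covers the correlation matrix of any nondegenerate Gaussian Markov chain. If \(\rho,\rho'\) are the correlations with the two neighbors, the margin of dominance in that row is \((1+|\rho|)^{-1}+(1+|\rho'|)^{-1}-1>0\). Examples are \(\Sigma_{ij}=\rho^{|i-j|}\) and normalized step functions. Orthogonal blocks of positively equicorrelated columns also qualify. In these designs \(\nu(T)\) can be far below \(L(|T|)\), and the localized Gaussian complexity gives the true order of the selected noise.
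\end{remark}

\subsection{A Sudakov minoration for the selected set}

Sparse eigenvalue conditions bound \(\Lambda\) only by a multiple of the square root of the model size. For such designs a different argument gives a stronger conclusion: small selected noise forces the Lasso to choose from a small deterministic pool of variables.

\begin{theorem}[Minoration]\label{thm:sud}
If \(\gamma>0\), then
\[
\cN\leq\frac{2\zeta}\gamma+2\Ex[L(|E|);\Omega]+5\leq\frac{C\zeta}\gamma+5.
\]
\end{theorem}

For a nonrandom \(E\), this has the form of Sudakov's inequality \(\gamma\sqrt{\log|E|}\lesssim\nu(E)\). The theorem replaces \(|E|\) by the size of the pool, which can be arbitrarily larger. The proof expresses the mean noise of a selected column as the Gaussian surface area of a boundary between cells, and then applies the isoperimetric inequality. Boundary terms of this kind appear in the degrees of freedom formulas of \citet{tibs15} and \citet{mikkelsen}.

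In two regimes we also obtain the leading constant.

\begin{theorem}[Leading constants]\label{thm:lead}
Suppose that \(\gamma>0\), and put \(K=1+\Ex|E|+2p\delta\).
\begin{enumerate}
\item[(a)] We have \(\cN\leq\{\zeta+2L(K)\}/\gamma+3\).
\item[(b)] If \(\gamma^2\geq1/2\), then \(\cV\leq\bigl(1+C\sqrt{1-\gamma^2}\bigr)\zeta+C\).
\end{enumerate}
\end{theorem}

\begin{corollary}[Sparse eigenvalues]\label{cor:se}
Suppose that \(|E|\leq k\) on \(\Omega\), and that every Gram matrix of at most \(2k\) of the \(x_j\) has smallest eigenvalue at least \(\phi>0\). Then
\[
1+\zeta\asymp1+\cV\asymp1+\cN,
\]
with constants depending only on \(\phi\). Along any sequence of such problems with \(\phi\to1\),
\[
\zeta=(1+o(1))\,\cV+O(1).
\]
\end{corollary}

\begin{proof}
We have \(\gamma^2\geq\phi\). Combine Proposition~\ref{prop:upper} with Theorems~\ref{thm:sud} and~\ref{thm:lead}(b).
\end{proof}

Neither an irrepresentable condition nor a lower bound on the nonzero coefficients is required.

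\subsection{Sharpness and the failure of localization}

\begin{theorem}[Sharpness]\label{thm:sharp}
Fix \(0<\tau<1\). Each of the following occurs for suitable linear models with independent columns, with \(\cV\) arbitrarily large.
\begin{enumerate}
\item[(a)] For any prescribed even \(q\geq2\): \(\Lambda\leq\sqrt q+1\) and \(\cV\geq(1-\tau)\sqrt q\,\zeta\).
\item[(b)] For any prescribed value of \(\gamma\in(0,1)\): \(\cV\geq(1-\tau)\zeta/\gamma\) and \(L(K)\leq\tau\cV\).
\item[(c)] For any prescribed \(\ell\geq1\): \(\zeta\leq8\), \(\Pb(E\neq\emptyset)\geq1-3/p\), and \(\cV\asymp\sqrt{\Ex|E|}\asymp\sqrt{\log p}\) with universal constants.
\end{enumerate}
\end{theorem}

The construction is in Appendix~\ref{appB}. Parts (a) and (c) show that both bounds of Theorem~\ref{thm:conv} have the right order. Part (b) does the same for Theorem~\ref{thm:sud}, and shows that the coefficient \(1/\gamma\) of \(\zeta\) in Theorem~\ref{thm:lead}(a) cannot be reduced.

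\begin{remark}[A prediction gain that no localization detects]
Take \(\ell=24\) in part (c), so that \(\lambda_{\mathrm L}=24\sigma/\sqrt n\). With \(c=1\), the braces in \eqref{eq:liu} contain at least \(9(1-3/p)-8\) in our units. Hence \(\mathrm{DMSE}>0\) for large \(p\). If \(\zeta\) is replaced by \eqref{eq:loc}, they contain at most \(24-\cV\), which is eventually negative for every \(c\) and every \(T_0\).
\end{remark}

\section{Discussion}

Localization has the correct order in two different settings: when columns are represented by selected columns with bounded \(\ell_1\) norm, and when selected columns stay away from each other's span. It can lose a large factor only if both properties fail. In the counterexample, each irrelevant column is nearly a combination of relevant columns with large \(\ell_1\) norm. Its small remaining component decides whether it is selected, while its large component determines its noise correlation. These components carry independent noise. The Lasso therefore draws from a very complex pool without finding the large noise correlations in it.

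Our converses concern the noise level in \eqref{eq:liu}. They do not make \(\lambda_{\mathrm L}\gtrsim\zeta\) necessary for a prediction gain, since \eqref{eq:liu} is itself only a lower bound. We do not claim that the constants \(2\) and \(13\) in Theorem~\ref{thm:conv} are optimal. A common generalization of the conditions on \(\Lambda\) and \(\gamma\), and an extension beyond Gaussian noise, remain open.

\appendix

\section{Technical Lemmas and Proofs}\label{appA}

Let \(\varphi\) and \(\bar\Phi\) be the standard normal density and upper tail, and let \(I(q)=\varphi(\bar\Phi^{-1}(q))\). For \(q=\bar\Phi(t)\) with \(t\geq0\), the ratio \(H=\varphi(t)/q\) lies in \([t,t+1]\), and
\(2\log(1/q)=t^2+2\log(\sqrt{2\pi}H)\leq H^2+2H\). Hence \(L(1/q)\leq H+1\). Together with \(L(1/q)\leq2\) for \(q\geq1/2\), this gives
\begin{equation}\label{eq:mills}
L(1/\bar\Phi(t))\leq t+2\quad(t\geq0),\qquad qL(1/q)\leq I(q)+2q\quad(0<q\leq1).
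\end{equation}
We write \(\area\) for surface measure weighted by the \(N(0,I_n)\) density. For a finite union \(B\) of polyhedra, \(\Per(B;\Omega)\) is the area of its essential boundary inside \(\Omega\). A Gaussian measure conditioned on a convex set satisfies the Gaussian isoperimetric inequality \citep{bakry,bobkov}, that is,
\begin{equation}\label{eq:iso}
\Per(B;\Omega)\geq\Pb(\Omega)\,I\bigl(\Pb(B\mid\Omega)\bigr).
\end{equation}

\begin{lemma}[Quantiles]\label{lem:q}
Let \(D\geq0\) be a random variable. Let \(T_t\), \(t\geq0\), be deterministic sets with \(E\subseteq T_t\) almost surely on \(\Omega\cap\{D\leq t\}\). Then there are numbers \(t_\eta\geq0\), \(\delta<\eta<1\), with
\[
\Pb(E\subseteq T_{t_\eta})\geq\Pb(\Omega,\ D\leq t_\eta)\geq1-\eta,\qquad\int_\delta^1t_\eta\,d\eta=\Ex[D;\Omega].
\]
The range \(\eta\leq\delta\) contributes at most one to each of \(\cV\) and \(\cN\).
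\end{lemma}

\begin{proof}
Take \(t_\eta=\inf\{t\geq0:\Pb(\Omega,D>t)\leq\eta-\delta\}\). For \(\eta\leq\delta\), use \(T=[p]\) and \(\delta L(2p)\leq1\).
\end{proof}

\begin{lemma}[Interpolation]\label{lem:int}
For \(\eps,\eps'\in\Omega\), the difference \(\hat\mu(\eps')-\hat\mu(\eps)\) is a convex combination of vectors \(P_U(\eps'-\eps)\) with \(U\in\mathcal U\) and \(U\subseteq\cS(\eps)\cup\cS(\eps')\).
\end{lemma}

\begin{proof}
Put \(A=\cS(\eps)\) and \(A'=\cS(\eps')\). Let \(\Pi\) be the projection onto
\[
\{u:\ip au\leq\ell\text{ for }a\in A\cup A',\quad\ip au=\ell\text{ for }a\in A\cap A'\}.
\]
The residual \(r\) lies in this polyhedron and \(y-r\in\cone A\), so \(r=\Pi y\). Likewise \(r'=\Pi y'\). The set of points whose projection has a given active set \(U\) is convex, and on it \(\mathrm{id}-\Pi\) is affine with linear part \(P_U\). Each such \(U\) belongs to \(\mathcal U\). The segment from \(y\) to \(y'\) thus splits into finitely many intervals, and we sum the increments of the continuous map \(\mathrm{id}-\Pi\) over them.
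\end{proof}

\begin{lemma}[Boundary formula]\label{lem:bd}
Suppose that \(\Pb(C_A)>0\) and \(a\in A\). Let \(F_{a,A}=\overline{C_A}\cap\{b_a=0\}\). Then
\[
\Ex[\ip a\eps;C_A]=\dist(a,\spn(A\setminus\{a\}))\,\area(F_{a,A}).
\]
\end{lemma}

\begin{proof}
By the divergence theorem, the left side is the sum over the facets \(F\) of \(C_A\) of \(\ip a{w_F}\area(F)\), where \(w_F\) is the inward unit normal. Facets from the second condition in \eqref{eq:cell} have normals orthogonal to \(\spn A\). The other facets are the \(F_{a',A}\) with \(a'\in A\), whose normals lie in \(\spn A\) and are orthogonal to \(A\setminus\{a'\}\). Only \(F_{a,A}\) contributes, and for it \(\ip a{w_F}\) is the stated distance.
\end{proof}

\begin{lemma}[Lipschitz thresholds]\label{lem:thr}
Suppose that \(\gamma>0\), and put \(\kappa=\sqrt{1-\gamma^2}/\gamma\). For each \(a\in\mathcal A\) there is a function \(\psi_a\) of \(P_{\{a\}}^\perp\eps\), either \(\kappa\)-Lipschitz or identically \(\pm\infty\), such that almost surely on \(\Omega\),
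\[
a\in\cS\iff\ip a\eps>\psi_a(\eps).
\]
\end{lemma}

\begin{proof}
Take \(\eps,\eps'\in\Omega\) with \(b_a(\eps)>0\) and \(a\notin\cS(\eps')\), and put \(v=\eps'-\eps\). Since \(\gamma>0\), the columns indexed by \(E(\eps)\cup E(\eps')\) are independent. In the expansion of \(\hat\mu(\eps')-\hat\mu(\eps)\) in these columns, the coefficient of \(a\) is negative. By Lemma~\ref{lem:int}, the same holds for \(P_Uv\) for some \(U\in\mathcal U\) containing \(a\) or \(-a\).

That coefficient is \(\ip wv/\ip wa\), where \(w\in\spn U\) is the unit vector orthogonal to the other elements of \(U\) with \(\ip wa\geq\gamma\). Hence \(\ip wv<0\). Splitting \(w\) along \(a\) and its orthogonal complement gives \(\ip av\leq\kappa\|P_{\{a\}}^\perp v\|_2\). Now define
\[
\psi_a(z)=\inf\bigl\{\ip a\eps+\kappa\|P_{\{a\}}^\perp(z-\eps)\|_2:\ \eps\in\Omega,\ b_a(\eps)>0\bigr\}.
\]
For \(z\in\Omega\), we have \(\ip az\geq\psi_a(z)\) if \(b_a(z)>0\), and \(\ip az\leq\psi_a(z)\) if \(a\notin\cS(z)\). Equality has probability zero.
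\end{proof}

\subsection*{Proof of Proposition~\ref{prop:upper}}

Let \(z(\eta)=\inf\{z\geq0:\Pb(Z(E)>z)\leq\eta\}\) and \(0<\tau<1\). Gaussian concentration on a set attaining \(\nu_\eta\) gives \(z((1+\tau)\eta)\leq\nu_\eta+L(1/(\tau\eta))\). Integrating over \(\eta\),
\[
\zeta\leq(1+\tau)\bigl\{\cV+L(1/\tau)+\sqrt{\pi/2}\bigr\}.
\]
Choose \(\tau=1/(2+\cV)\).\qed

\subsection*{Proof of Theorem~\ref{thm:conv}}

Put \(\tilde\mu=\hat\mu-\Ex\hat\mu\), \(\chi=\max_j|\ip{x_j}{\tilde\mu}|\), and \(\varrho(a)=\ell-\ip a{\Ex r}\). Since \(\eps=(r-\Ex r)+\tilde\mu\) and \(\ip ar\leq\ell\),
\[
\ip a\eps\leq\varrho(a)+\ip a{\tilde\mu}\quad(a\in\mathcal A),\qquad\text{with equality for }a\in\cS.
\]
The set \(T_t\) in \eqref{eq:level} is the index set of \(\{a:\varrho(a)\leq t\}\). The inequality and \eqref{eq:sign} give \(\nu(T_t)\leq t+\Ex\chi+1\). The equality shows that \(E\subseteq T_t\) whenever \(Z(E)+\chi\leq t\). Lemma~\ref{lem:q}, applied with \(\R^n\) in place of \(\Omega\), yields
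\begin{equation}\label{eq:chi}
\cV\leq\zeta+2\Ex\chi+1.
\end{equation}
By the Poincar\'e inequality, \(\Ex\chi^2\leq\Ex\|\tilde\mu\|_2^2\leq\Ex\operatorname{tr}P_{\cS}=\Ex|E|\). This proves the first bound.

For the second, let primes refer to an independent copy of the noise. By Jensen's inequality, \(\Ex\chi\leq\Ex Y\), where \(Y=\max_j|\ip{x_j}{\hat\mu'-\hat\mu}|\). If \(\eps,\eps'\in\Omega\), then Lemma~\ref{lem:int}, the symmetry of \(P_U\) and the definition of \(\Lambda\) give
\[
Y\leq\Lambda\max_{i\in E\cup E'}|\ip{x_i}{\eps'-\eps}|.
\]
The right side has mean at most \(2\Lambda\{\zeta+\Ex\nu(E)\}\), which is at most \(6\Lambda\zeta\) by Theorem~\ref{thm:dom}. The remaining event has probability at most \(2\delta\), and \(Y\leq\chi+\chi'\). By \eqref{eq:second} and Cauchy--Schwarz, it contributes at most \(4\sqrt{\delta\log(2ep)}\leq4\). Thus \(\Ex\chi\leq6\Lambda\zeta+4\), and \eqref{eq:chi} completes the proof.\qed

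\subsection*{Proof of Theorem~\ref{thm:sud}}

\paragraph{Ranking the signed columns.}
Start with \(\mathcal A_{2p}=\mathcal A\). Given a set \(\mathcal A_i\) of size \(i\), the numbers
\[
\Ex\bigl[\,|\cS|^{-1}\mathbf 1\{a\in\cS\subseteq\mathcal A_i\}\bigm|\Omega\bigr],\qquad a\in\mathcal A_i,
\]
sum to at most one. Choose \(a_i\) for which this number is at most \(1/i\), and put \(\mathcal A_{i-1}=\mathcal A_i\setminus\{a_i\}\). Let \(R(A)\) be the largest \(i\) with \(a_i\in A\), with \(R(\emptyset)=0\). Write \(R=R(\cS)\) and \(q_i=\Pb(R=i\mid\Omega)\). Since \(\{R=i\}=\{a_i\in\cS\subseteq\mathcal A_i\}\), for \(i\geq1\) with \(q_i>0\) we have
\[
q_i\,\Ex\bigl[\,|\cS|^{-1}\bigm|R=i,\Omega\bigr]\leq1/i.
\]
Let \(m_i=\Ex[L(|\cS|)\mid R=i,\Omega]\). By Markov's inequality, \(|\cS|\leq\exp(2m_i^2)\) with conditional probability at least \(1/2\). Hence \(i\leq2\exp(2m_i^2)/q_i\), so \(L(i)\leq L(1/q_i)+2m_i+L(2)\). Averaging and using \eqref{eq:mills},
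\begin{equation}\label{eq:rank}
\Ex[L(R);\Omega]\leq\Pb(\Omega)\sum_{i\geq1}I(q_i)+2\Ex[L(|E|);\Omega]+4.
\end{equation}

\paragraph{From surface area to noise.}
Discard the null cells. The boundaries of the sets \(\{R=i\}\) consist of pieces \(\overline{C_A}\cap\overline{C_{A'}}\) of dimension \(n-1\) with \(R(A)>R(A')\), and each piece borders two of these sets. For such a pair \(a_{R(A)}\notin A'\), so its coefficient vanishes on \(\overline{C_{A'}}\) by continuity. The piece therefore lies in \(F_A:=F_{a_{R(A)},A}\). For fixed \(A\), distinct pieces overlap in sets of zero area. By \eqref{eq:iso},
\[
\Pb(\Omega)\sum_{i\geq1}I(q_i)\leq\sum_{i\geq1}\Per(\{R=i\};\Omega)\leq2\sum_{A\neq\emptyset}\area(F_A\cap\Omega).
\]
If \(F_A\) meets the open set \(\Omega\), then so does \(C_A\), and \(A\in\mathcal U\). Lemma~\ref{lem:bd} then gives
\[
\gamma\area(F_A\cap\Omega)\leq\Ex[\ip{a_{R(A)}}\eps;C_A]\leq\Ex[Z(E);C_A].
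\]
Summing over these \(A\) and substituting in \eqref{eq:rank}, we obtain
\begin{equation}\label{eq:R}
\Ex[L(R);\Omega]\leq\frac{2\zeta}\gamma+2\Ex[L(|E|);\Omega]+4\leq\frac{C\zeta}\gamma+4.
\end{equation}
For the last step, note that on \(\Omega\) the elements of \(\cS\) are at mutual distance at least \(\gamma\). Sudakov's inequality gives \(\gamma L(|E|)\leq C\nu(E)\), and Theorem~\ref{thm:dom} gives \(\Ex\nu(E)\leq2\zeta\).

Finally, let \(T_t\) be the index set of \(\{a_i:L(i)\leq t\}\), so that \(L(|T_t|)\leq t\). Apply Lemma~\ref{lem:q} with \(D=L(R)\).\qed

\subsection*{Proof of Theorem~\ref{thm:lead}}

\paragraph{Part (a).}
Put \(G_a=\gamma\{\ip a\eps-\psi_a(\eps)\}\), and define \(h_a\in[-\infty,\infty]\) by \(\Pb(G_a>0)=\bar\Phi(h_a)\). Lemma~\ref{lem:thr} gives \(\sum_a\bar\Phi(h_a)\leq K-1\). When finite, \(G_a\) is \(1\)-Lipschitz, because \(\gamma^2(1+\kappa^2)=1\). The Gaussian isoperimetric inequality then gives \(\Pb(G_a>u)\leq\bar\Phi(h_a+u)\) for \(u\geq0\). Shifting the mean of \(\eps\) by \(-\tau a\), with \(\tau>0\), we get
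\[
\Ex\bigl[e^{-\tau\ip a\eps};G_a>0\bigr]=e^{\tau^2/2}\,\Pb(G_a>\gamma\tau)\leq e^{\tau^2/2-\gamma\tau h_a}\,\bar\Phi(h_a),
\]
where we used \(\bar\Phi(h+u)\leq e^{-hu}\bar\Phi(h)\). Let \(W\) be the maximum of \((\gamma h_a-\ip a\eps)_+\) over all \(a\) with \(G_a>0\), and zero if there are none. Then \(\Ex e^{\tau W}\leq Ke^{\tau^2/2}\) for every \(\tau>0\), so \(\Ex W\leq L(K)\).

Almost surely on \(\Omega\), every \(a\in\cS\) has \(h_a\leq D:=\{Z(E)+W\}/\gamma\). The index set \(T_t\) of \(\{a:h_a\leq t\}\) has at most \(K/\bar\Phi(t)\) elements, so \(L(|T_t|)\leq L(K)+t+2\) by \eqref{eq:mills}. Lemma~\ref{lem:q} gives \(\cN\leq\{\zeta+L(K)\}/\gamma+L(K)+3\), which implies (a).

\paragraph{Part (b).}
Here \(\kappa\leq1\). Use the ranking \((a_i)\) from the proof of Theorem~\ref{thm:sud}. Let \(W'\geq0\) be the smallest number such that
\[
|\psi_{a_i}-\Ex\psi_{a_i}|\leq\kappa\{2L(i)+W'\}
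\]
for all \(i\) with \(\psi_{a_i}\) finite. Concentration gives \(\Pb(W'>u)\leq2\sum_ii^{-4}e^{-u^2/2}\leq3e^{-u^2/2}\). Define
\[
A_t=\{a_i:\Ex\psi_{a_i}+2\kappa L(i)\leq t\},\qquad D=Z(E)+4\kappa L(R)+W',
\]
and let \(T_t\) be the index set of \(A_t\). By Lemma~\ref{lem:thr}, almost surely on \(\Omega\cap\{D\leq t\}\),
\[
\cS\subseteq A_t\qquad\text{and}\qquad\max_{a\in A_t}\ip a\eps\leq t+W'.
\]
Indeed, a selected \(a\) has \(\psi_a<\ip a\eps\leq Z(E)\leq t\), and an unselected \(a\in A_t\) has \(\ip a\eps\leq\psi_a\leq t+W'\).

Take \(t=t_\eta\) from Lemma~\ref{lem:q}, so that this event has probability at least \(1-\eta\), and put \(u=L(5/(1-\eta))\). Suppose that \(A_t\neq\emptyset\). The probability that \(W'>u\), or that the maximum over \(A_t\) falls more than \(u\) below its mean, is at most \(4e^{-u^2/2}<1-\eta\). Hence that mean is at most \(t_\eta+2u\). By \eqref{eq:sign},
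\[
\nu_\eta\leq t_\eta+2L(5/(1-\eta))+1,
\]
and this is trivial if \(A_t=\emptyset\). Integration gives \(\cV\leq\zeta+4\kappa\Ex[L(R);\Omega]+C\). Now use \eqref{eq:R}.\qed

\section{Designs Attaining the Bounds}\label{appB}

\subsection*{Proof of Theorem~\ref{thm:sharp}}

\paragraph{The design.}
Take an even \(q\geq2\), an integer \(m\geq2\), and \(d\in\{1,m\}\). Put \(k=qmd\), \(N=m^q\) and \(n=p=k+N\). Write \(\R^n=\R^k\oplus\R^N\), with standard bases \((e_i)_{i\leq k}\) and \((f_j)_{j\in[m]^q}\). Let \(\mathbf 1=\sum_ie_i\) and \(\xi_j=\ip{f_j}\eps\).

Split \([k]\) into \(qm\) blocks of size \(d\), and let \(u_{t,i}\), for \(t\leq q\) and \(i\leq m\), be their indicator vectors scaled to unit length. Define
\[
v_j=q^{-1/2}\sum_{t=1}^q(-1)^tu_{t,j_t},\qquad j\in[m]^q.
\]
These are unit vectors orthogonal to \(\mathbf 1\), and \(\|v_j-v_{j'}\|_2^2\leq2\).

Fix \(M\geq2\). In all cases below \(N\to\infty\), and statements are for large \(N\). Define \(\theta\in[0,L(N)]\) by \(\bar\Phi(\theta)=M/N\). Let \(\gamma_0>0\) and \(\ell\) satisfy \(\gamma_0^2\leq1-1/k\) and \(\ell\geq3\gamma_0\sqrt{\log p}\), and put \(\omega=1-\gamma_0\theta/\ell\in[1/2,1]\). The \(N\) irrelevant columns are the unit vectors
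\[
x_j=z_j+\gamma_0f_j,\qquad z_j=\sqrt{1-\gamma_0^2-\omega^2/k}\;v_j+\frac\omega k\mathbf 1.
\]
The relevant columns, indexed by \(S_0\), form a basis of \(\R^k\) consisting of unit vectors with \(\ip{x_i}{\mathbf 1}=1\). We specify them below. All \(p\) columns are independent, and so in general position. Set \(\mu=B\sum_{i\in S_0}x_i\) with \(B\) large.

\paragraph{The selected set.}
Put \(m_0=\lceil\log^2p\rceil\), and let \(\Omega\) be the open convex set on which
\[
\|\eps\|_2<p,\qquad\min_j\xi_j>\theta-2\ell/\gamma_0,\qquad\sum_{j\in J}\xi_j<m_0\theta\quad\text{whenever }|J|=m_0.
\]
The first condition fails with probability at most \(1/p\). So does the second, since \(2\ell/\gamma_0-\theta\geq4\sqrt{\log p}\). The third fails with probability at most \((eNe^{-\theta^2/2}/m_0)^{m_0}\leq1/p\), because \(Ne^{-\theta^2/2}\leq\sqrt{2\pi}M(\theta+1)\). Thus \(\delta\leq3/p\).

On \(\Omega\), consider \(r=\ell\mathbf 1+\sum_j\min(\xi_j,\theta)f_j\). Its inner product with a relevant column is \(\ell\). For an irrelevant column,
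\[
\ip{x_j}r=\ell-\gamma_0(\theta-\xi_j)_+\in(-\ell,\ell].
\]
In the expansion of \(y-r\), the irrelevant column \(x_j\) has coefficient \((\xi_j-\theta)_+/\gamma_0\). Each relevant column has coefficient \(B\) plus a term that is bounded on \(\Omega\) and does not depend on \(B\). For large \(B\) the KKT conditions therefore hold throughout \(\Omega\), with all signs positive and
\[
E=S_0\cup\{j:\xi_j\geq\theta\}.
\]
The last set has fewer than \(m_0\) elements on \(\Omega\), and \(\Ex|E|\leq k+M+3\).

\paragraph{The selected noise.}
On \(\Omega\),
\[
Z(E)\leq\max\Bigl\{Z(S_0),\ \gamma_0\max_j|\xi_j|\Bigr\}+\sum_j\mathbf 1\{\xi_j\geq\theta\}\,|\ip{z_j}\eps|.
\]
The two variables in the maximum have variance at most one. The sum has mean at most \(M\), because \(\xi_j\) is independent of \(\ip{z_j}\eps\). By \eqref{eq:second}, the complement of \(\Omega\) contributes at most two. Hence
\begin{equation}\label{eq:exz}
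\zeta\leq\max\{\nu(S_0),\gamma_0L(2N)\}+M+4.
\end{equation}

\paragraph{The localization level.}
If \(T\) omits at least half of the irrelevant columns, then \(\Pb(E\subseteq T)\leq e^{-M/2}+\delta\). Otherwise, let \(Y_T\) be the maximum of \(\ip{v_j}\eps\) over the irrelevant \(j\in T\), and let \(Y\) be the maximum over all \(j\in[m]^q\). Maximizing each coordinate of \(j\) separately shows that the maximizer is uniform on \([m]^q\). It also gives \(\Ex Y=\sqrt q\,g_m\), where \(g_m\) is the expected maximum of \(m\) independent standard normal variables.

The \(2\)-Lipschitz function \(Y-Y_T\) thus has median zero, and so has mean at most two. Moreover, \(\|x_j-x_{j'}\|_2^2\geq(1-1/k)\|v_j-v_{j'}\|_2^2\). The Sudakov--Fernique inequality gives \(\nu(T)\geq\sqrt{1-1/k}\,\Ex Y_T\). Therefore
\begin{equation}\label{eq:exv}
\cV\geq(1-e^{-M/2}-\delta)\sqrt{1-1/k}\,\bigl(\sqrt q\,g_m-2\bigr).
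\end{equation}
In parts (a) and (b), choose \(M\) with \(e^{-M/2}<\tau\), keep \(q\) fixed, and let \(m\to\infty\), so that \(g_m\sim L(m)\).

\paragraph{Part (a).}
Take the relevant columns to be the \(e_i\), with \(d=1\), \(\gamma_0=1/(3\sqrt{\log p})\) and \(\ell=1\). Every \(U\in\mathcal U\) contains all the \(e_i\). Hence \(P_Ux_j\) is either an element of \(U\) or the vector \(z_j\), and \(\|z_j\|_1\leq\sqrt q+1\). By \eqref{eq:exz}, \(\zeta\leq(1+o(1))L(m)\). Compare with \eqref{eq:exv}.

\paragraph{Part (b).}
Take the relevant columns to be the \(e_i\), with \(d=m\). Let \(\gamma_0\) be the prescribed value, \(\ell=3\gamma_0\sqrt{\log p}\), and \(q\geq2/\gamma_0^2\). Every \(U\in\mathcal U\) consists of the \(e_i\) and at most \(2m_0\) irrelevant columns. Each irrelevant column is at distance exactly \(\gamma_0\) from the span of the rest.

The vector \(e_i-\gamma_0^{-1}\sum_j\ip{z_j}{e_i}f_j\), with the sum over irrelevant \(x_j\in U\), is orthogonal to \(U\setminus\{e_i\}\) and has inner product one with \(e_i\). Its squared norm is at most \(1+8m_0/(m\gamma_0^2)\to1\). So the distance from \(e_i\) to the span of the rest tends to one, and eventually \(\gamma=\gamma_0\).

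Since \(\nu(S_0)\leq L(2k)\sim\sqrt2\,L(m)\), the bound \eqref{eq:exz} gives \(\zeta\leq(1+o(1))\gamma_0\sqrt q\,L(m)\). Compare with \eqref{eq:exv}. Finally, \(L(K)\leq(1+o(1))\sqrt2\,L(m)\), which is at most \(\tau\cV\) if \(q\) was chosen large enough.

\paragraph{Part (c).}
Take \(m=2\), \(d=1\), \(M=2\) and \(\gamma_0=1/(3\sqrt{\log p})\), and let \(q\to\infty\). The set \(\{x\in\R^k:\|x\|_2=1,\ \ip x{\mathbf 1}=1\}\) is a sphere in an affine hyperplane that misses the origin. Every neighborhood of \(e_1\) in this sphere therefore spans \(\R^k\). Choose the relevant columns within distance \(1/k\) of \(e_1\).

Then \(\nu(S_0)\leq1+L(2k)/k\leq2\) and \(\gamma_0L(2N)\leq1\), so \eqref{eq:exz} gives \(\zeta\leq8\). Also \(E\neq\emptyset\) on \(\Omega\), and \(\Ex|E|\asymp q\asymp\log p\). Since \(g_2=1/\sqrt\pi\), the bounds \eqref{eq:exv} and \(\cV\leq L(2p)\) give \(\cV\asymp\sqrt q\).\qed

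\end{document}
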